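# When is a Gaussian process a Lipschitz function of Hilbert space noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process has its paths in a reproducing kernel Hilbert space (RKHS) exactly if its values are continuous linear functionals of one Gaussian vector in a Hilbert space. Many classical processes, among them the Wiener process, have no such representation. We ask whether nonlinear functionals help, and show that locally Lipschitz ones do not. If no RKHS contains the paths of a Gaussian process, then its law is singular to that of every process obtained by applying locally Lipschitz functions to a log-concave vector in a Hilbert space. For Gaussian noise, every Lipschitz representation can be replaced by a linear one without increasing the Lipschitz constants or the variance of the noise. For processes of Sobolev type we determine exactly which Hölder exponents escape this obstruction.

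**Mathematics Subject Classification.** Primary 60G15, 60G17; Secondary 46E22, 60G30, 94A17.

## 1 Introduction

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process, and let $H_X$ be the RKHS of its covariance function $k_X$. By work of Driscoll [10] and of Lukić and Beder [13], a given RKHS $H$ contains the paths of a version of $X$ if and only if $H_X\subset H$ and this inclusion is Hilbert–Schmidt. Steinwart [20] asked when *some* RKHS does so. He found a general obstruction and used it to obtain the following threshold, whose terminology is recalled in Section 2.

**Theorem 1.1** ([20, Theorem 4.1]). *Suppose that $T\subset\mathbb R^d$ is a bounded measurable set with interior points, and that $H_X$ is a space of continuous functions essentially equivalent to $H^s(T)$, where $s>d/2$. Then $X$ has its paths in an RKHS if and only if $s>d$.*

If the path $X_\bullet$ lies in an RKHS $H$ with kernel $k$, then $X_t=\langle X_\bullet,k(\cdot,t)\rangle_H$. Thus Theorem 1.1 describes which processes can be generated *linearly* from noise living in a Hilbert space. We remove the linearity.

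**Definition 1.2.** Let $\xi$ be a random vector in a separable Hilbert space $U$, and let $f_t:U\to\mathbb R$, $t\in T$, be Borel functions. We call the process $(f_t(\xi))_{t\in T}$ an *image* of $\xi$. The image is called linear, (locally) Lipschitz, or (locally) $\beta$-Hölder if each $f_t$ is continuous and has the respective property. A Lipschitz image has *envelope* $b:T\to[0,\infty)$ if $\operatorname{Lip}(f_t)\le b(t)$ for all $t$.

No uniformity or measurability in $t$ is required. Nonlinear images of Gaussian noise with trace class covariance are the basis of generative models on function spaces, see [4] and the references there. It is therefore natural to ask which Gaussian processes they can produce. For instance, is the Wiener process a Lipschitz image of a Gaussian vector?

To our knowledge this question has not been considered, and the available tools do not answer it. The results of [10, 13, 20] are linear. So are their recent Banach space extension [11], the theory of Hilbertian supports [7], and the early result on Hilbert subspaces of Wiener space in [19]. The geometry of the spaces gives no obstruction, since $\ell_2$ has a $C^1$ Lipschitz map onto $C[0,1]$, see [5]. Passing to the linear part of $f_t$ does not work either: the Lipschitz map $z\mapsto z^2/|z|$ preserves the standard Gaussian measure on $\mathbb C$, but it is even, so its linear part vanishes.

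Known obstructions to Lipschitz transport use multimodality [18], large moments [21], or the spectra of diffusion operators for Riemannian metrics [16]. The first two are absent for Gaussian targets. Moreover, the Wiener process is itself a Gaussian vector in $L_2[0,1]$, so no argument that uses only Lipschitz continuity into $L_2[0,1]$ can exclude it.

We answer the question for every Gaussian process on every index set. Either $X$ has its paths in an RKHS, or its law is singular to that of every locally Lipschitz image of every log-concave vector. For Gaussian noise, linear representations are even exactly optimal among Lipschitz ones. For $\beta$-Hölder images, the threshold $s>d$ of Theorem 1.1 becomes $s>(1+\beta)d/2$.

The simplest form of our main estimate is the following. If $\xi$ is a centered Gaussian vector and $g_1(\xi),g_2(\xi),\dots$ are independent standard normal variables, then
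$$\sum_i \operatorname{Lip}(g_i)^{-2}\le \mathbb E\|\xi\|^2. \tag{1}$$
This already rules out 1-Lipschitz $f_t$ for the Wiener process. Its $2^j$ Lévy–Ciesielski coefficients at scale $2^{-j}$ would have Lipschitz constants at most $4\cdot2^{j/2}$, so each scale would contribute at least $1/16$ to the sum.

To prove such estimates we perturb $\xi$ by its Langevin diffusion and integrate over time the information that is retained. We use the gradient flow theory of Ambrosio, Savaré and Zambotti [1], and Pietsch's factorization theorem. Bounding conditional means by mutual information follows Russo and Zou [17], and a multiscale form of that idea appears in [3]. The decay of mutual information along Langevin diffusions is studied in [12].

Section 2 fixes notation. Section 3 states the general results, Section 4 treats processes of Sobolev type, and Section 5 gives examples. The proofs are in Section 6.

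## 2 Preliminaries

Probability spaces are complete, and we enlarge them when additional randomness is needed. We write $|\cdot|$ for the Euclidean norm and $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$. Throughout, $U$ is a separable real Hilbert space.

A random vector $\xi$ in $U$ is *log-concave* if its law $\rho$ satisfies $\rho(\lambda A+(1-\lambda)B)\ge\rho(A)^\lambda\rho(B)^{1-\lambda}$ for all open $A,B$ and $\lambda\in(0,1)$. This holds if and only if all finite dimensional projections are log-concave, and it implies that
$$\operatorname{Var}\xi:=\mathbb E\|\xi-\mathbb E\xi\|^2$$
is finite, see [6]. Examples are Gaussian vectors and convergent series with independent uniform or Laplace coefficients. A random vector $\eta$ in $\mathbb R^m$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$.

The law $\mathrm P_X$ of a process $X$ is taken on the product $\sigma$-algebra of $\mathbb R^T$. The *overlap* of two processes is
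$$\theta(X,Y):=1-\sup_B|\mathrm P_X(B)-\mathrm P_Y(B)|.$$
It is the mass of the largest measure $\mathrm P_X\wedge\mathrm P_Y$ below both laws, so it vanishes exactly if the laws are mutually singular. A *Gaussian space* is a closed subspace of $L_2(\mathrm P)$ consisting of centered Gaussian variables. The one spanned by a centered Gaussian process $X$ is denoted by $\mathcal G_X$.

We say that $X$ *has its paths in an RKHS* if some version of $X$ has all its paths in some RKHS $H$ on $T$. For centered Gaussian $X$ one can take $H$ separable, and the path is then a Gaussian vector in $H$, see [20, Section 6.3]. We call $\mathbb E\|X_\bullet\|_H^2$, computed for this version, the *mean square norm*. As in [20], a function $b$ is an *envelope* for $H$ if $|h(t)|\le b(t)\|h\|_H$ for all $h$ and $t$.

Two RKHSs $H_1,H_2$ are *essentially equivalent* if $H_1+V_1=H_2+V_2$ for some finite dimensional function spaces $V_1,V_2$. For $s>d/2$, the RKHS $H^s(T)$ consists of the restrictions to $T$ of the functions in the Sobolev space $H^s(\mathbb R^d)$. Recall from [2] that sums of kernels correspond to sums of RKHSs. Moreover, the RKHS of $k$ is contained in that of $k'$ if and only if $Ck'-k$ is positive semidefinite for some $C$. We then write $k\preceq Ck'$.

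Finally, a locally Lipschitz real function is Lipschitz on each compact set. By McShane's theorem, a real Lipschitz function on a subset of $U$ extends to $U$ with the same constant. Both facts also hold for the metric $\|x-y\|^\beta$, $0<\beta\le1$, and hence for Hölder functions.

## 3 General Results

Our first theorem says that locally Lipschitz images produce no Gaussian processes beyond the linear ones, not even on an event of small probability.

**Theorem 3.1.** *For a centered Gaussian process $X$ on an arbitrary set $T$, the following are equivalent:*

1. *$X$ has its paths in an RKHS.*
2. *$X$ has the law of a linear image of a Gaussian vector.*
3. *There is a locally Lipschitz image $Y$ of a log-concave vector with $\theta(X,Y)>0$.*

Singularity passes to absolutely continuous measures. So in (3) we may also admit noise having a density with respect to a log-concave law. The implication from (3) to (1) comes from the following quantitative statement.

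**Theorem 3.2.** *Let $Y$ be a Lipschitz image with envelope $b$ of a log-concave vector $\xi$. Let $X$ be a centered Gaussian process with $\theta:=\theta(X,Y)>0$. Then $X$ has its paths in an RKHS with envelope $b$ and mean square norm at most $100\,\theta^{-7}\operatorname{Var}\xi$.*

In particular, uniformly Lipschitz $f_t$ lead to an RKHS with bounded kernel. Another consequence is that, in the absence of an RKHS, every way of generating $X$ is irregular almost everywhere.

**Corollary 3.3.** *Let $X$ be a centered Gaussian process that does not have its paths in an RKHS. Let $E$ be a Banach space of functions on $T$ with continuous point evaluations, let $F:U\to E$ be Borel, and let $\xi$ have a log-concave law $\rho$. If the law of the process $F(\xi)$ is absolutely continuous with respect to $\mathrm P_X$, then*
$$\limsup_{y\to x}\frac{\|F(y)-F(x)\|_E}{\|y-x\|}=\infty\qquad\text{for $\rho$-almost all }x.$$

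The next theorem applies to all Lipschitz images, Gaussian or not. It assumes nothing about the joint law of $\xi$ and $\mathcal G$.

**Theorem 3.4.** *Let $Y$ be a Lipschitz image with envelope $b$ of a log-concave vector $\xi$. Let $\Pi$ be the orthogonal projection of $L_2(\mathrm P)$ onto any Gaussian space $\mathcal G$. Then $(\Pi Y_t)_{t\in T}$ has its paths in an RKHS with envelope $b$ and mean square norm at most $c\operatorname{Var}\xi$, where*

1. *$c=4$ in general;*
2. *$c=\pi^2/6$ if $\xi$ is Gaussian;*
3. *$c=1$ if $\xi$ is Gaussian and $Y_t\in\mathcal G$ for all $t$.*

An RKHS with envelope $b$ that contains the paths gives a linear image with envelope $b$, whose noise is the path itself. Hence (3) is an exact optimality statement. For every centered Gaussian process and every envelope, the least variance of Gaussian noise in a Lipschitz representation equals the least variance in a linear one. We do not know the best constants in (1) and (2).

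Theorem 3.4 also covers approximation. If $X$ is a centered Gaussian process on the same probability space as $Y$ and $\mathcal G=\mathcal G_X$, then
$$\mathbb E|X_t-\Pi Y_t|^2\le\mathbb E|X_t-Y_t|^2,\qquad t\in T.$$
So some linear image of Gaussian noise, with the same envelope and at most four times the variance, approximates $X$ at least as well as $Y$ does.

Log-concavity cannot be replaced by independence of the coordinates. Indeed, under the latter assumption every continuous process can be approximated in total variation.

**Proposition 3.5.** *Let $X$ be any process with continuous paths on a compact metric space, and let $\varepsilon\in(0,1)$. There is a square integrable vector $\xi$ in $\ell_2$ with independent two-valued coordinates that has a Lipschitz image $Y$ with constant envelope and $\theta(X,Y)\ge1-\varepsilon$.*

## 4 Results for Processes of Sobolev Type

When Lipschitz images fail, one may ask how much regularity has to be given up. For the processes of Theorem 1.1 we can answer this on the Hölder scale, including the endpoint.

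**Theorem 4.1.** *Let $T\subset\mathbb R^d$ be a bounded set with interior points, and let $X$ be a centered Gaussian process such that $H_X$ is essentially equivalent to $H^s(T)$, where $s>d/2$. For $\beta\in(0,1]$ the following are equivalent:*

1. *$s>(1+\beta)d/2$.*
2. *For every $\varepsilon>0$ there is a $\beta$-Hölder image $Y$ of a Gaussian vector with $\theta(X,Y)\ge1-\varepsilon$.*
3. *There is a locally $\beta$-Hölder image $Y$ of a log-concave vector with $\theta(X,Y)>0$.*

By Theorem 3.1, the case $\beta=1$ contains Theorem 1.1.

## 5 Some Examples

We begin with the Wiener process, for which the Lipschitz condition is exactly critical.

**Example 5.1.** The law of the Wiener process $W$ on $[0,1]$ is singular to that of every locally Lipschitz image of a log-concave vector. Every Borel map $U\to C[0,1]$ that transports a log-concave measure $\rho$ to Wiener measure fails to be Fréchet differentiable $\rho$-almost everywhere.

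In contrast, there are a log-concave vector $\xi$ in $\ell_2$ and a map $F:\ell_2\to C[0,1]$, which is $\beta$-Hölder for all $\beta\in[1/2,1)$, such that $F(\xi)$ is a Wiener process.

The next example gives the exact asymptotic cost of approximating $W$.

**Example 5.2.** Consider all Gaussian vectors $\xi$, coupled in any way with $W$, for which there are 1-Lipschitz functions $f_t$ with $\sup_t\mathbb E|W_t-f_t(\xi)|^2\le\varepsilon^2$. Let $v(\varepsilon)$ be the infimum of $\operatorname{Var}\xi$ over these vectors. Then
$$v(\varepsilon)=\Bigl(\frac4{\pi^2}+o(1)\Bigr)\log^2\frac1\varepsilon,\qquad\varepsilon\to0,$$
and linear $f_t$ attain these asymptotics.

For linear $f_t$, the constant reflects the known asymptotics $\pi^{-1}\log n$ for the Schur multiplier norm of triangular truncation, see [14]. The point of the example is that nonlinear maps do not improve it.

**Example 5.3.** Fractional Brownian motion on $[0,1]$ has positive overlap with a locally Lipschitz image of a log-concave vector if and only if its Hurst index exceeds $1/2$.

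**Example 5.4.** The Matérn field of order $\alpha>0$ on $[0,1]^d$ has positive overlap with a locally $\beta$-Hölder image of a log-concave vector, $0<\beta\le1$, if and only if $\beta<2\alpha/d$. For instance, the field of order $3/2$ in dimension three has $C^1$ paths, yet it is singular to all locally Lipschitz images of log-concave vectors.

## 6 Proofs

### 6.1 Information Along the Langevin Diffusion

In Sections 6.1 and 6.2, $\xi$ is log-concave with law $\rho$, and $\|\cdot\|_2$ is the norm of $L_2(\rho)$. We write $D$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. We use the following known result.

**Theorem 6.1** ([1, Theorems 1.2 and 1.3]). *The form $\int\|\nabla f\|^2\,d\rho$ on $C_b^1$, with gradients taken in the closed affine hull of $\operatorname{supp}\rho$, is closable in $L_2(\rho)$. Its closure $\mathcal E(f)=\|L^{1/2}f\|_2^2$ is a Dirichlet form. The self-adjoint semigroup $Q_\tau=e^{-\tau L}$ is given by Markov kernels $q_\tau(x,\cdot)$ with $q_0(x,\cdot)=\delta_x$, which are $W_2$-continuous in $(\tau,x)\in[0,\infty)\times\operatorname{supp}\rho$. For each probability measure $\nu$ with finite second moment,*
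$$\frac12\frac{d}{d\tau}W_2^2\bigl(q_\tau(x,\cdot),\nu\bigr)+D\bigl(q_\tau(x,\cdot)\,\|\,\rho\bigr)\le D(\nu\,\|\,\rho) \tag{2}$$
*holds in the sense of distributions on $(0,\infty)$.*

By finite dimensional projection, truncation and mollification, a Lipschitz function $f$ is an $L_2(\rho)$-limit of $C_b^1$ functions with no larger Lipschitz constant. Closed forms are lower semicontinuous, so $f$ lies in the domain of $\mathcal E$ and
$$\mathcal E(f)\le\operatorname{Lip}(f)^2. \tag{3}$$

Let $\xi_\tau$ have conditional law $q_\tau(\xi,\cdot)$ given all variables defined before it. Then $\xi_\tau$ has law $\rho$, and the mutual information of $\xi$ and $\xi_\tau$ is
$$I(\tau):=\int D\bigl(q_\tau(x,\cdot)\,\|\,\rho\bigr)\,d\rho(x).$$
We put $J:=\int_0^\infty I(\tau)\,d\tau$.

**Lemma 6.2.** *We have $J\le\operatorname{Var}\xi$. If $\xi$ is Gaussian, then $J=\frac{\pi^2}{24}\operatorname{Var}\xi$.*

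**Proof of Lemma 6.2:** Integrating (2) with $\nu=\rho$ gives
$$\int_0^\infty D\bigl(q_\tau(x,\cdot)\,\|\,\rho\bigr)\,d\tau\le\tfrac12W_2^2(\delta_x,\rho)=\tfrac12\mathbb E\|\xi-x\|^2.$$
The $\rho$-integral of the right side is $\operatorname{Var}\xi$.

Now let $\xi$ be Gaussian, with non-zero covariance eigenvalues $\lambda_j$. In the eigenbasis, the coordinates of the diffusion are independent Ornstein–Uhlenbeck processes with correlation functions $e^{-\tau/\lambda_j}$. Therefore $I(\tau)=-\frac12\sum_j\log(1-e^{-2\tau/\lambda_j})$. The claim follows from
$$-\frac12\int_0^\infty\log(1-e^{-2r})\,dr=\sum_{k\ge1}\frac1{4k^2}=\frac{\pi^2}{24}. \tag{4}$$
∎

Let $\eta$ be a square integrable vector in $\mathbb R^m$, defined before $\xi_\tau$, and write $\mathbb E(\eta_i\mid\xi)=u_i(\xi)$. For bounded $\varphi$ we have $\mathbb E\,\eta_i\varphi(\xi_\tau)=\langle u_i,Q_\tau\varphi\rangle=\langle Q_\tau u_i,\varphi\rangle$. Hence
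$$\mathbb E(\eta_i\mid\xi_\tau)=(Q_\tau u_i)(\xi_\tau). \tag{5}$$

**Lemma 6.3.** *If $\eta$ is $\sigma$-subgaussian, then*
$$\sum_i\|Q_\tau u_i\|_2^2\le2\sigma^2I(\tau). \tag{6}$$
*If $\eta$ has law $\gamma_m$, then*
$$-\frac12\sum_i\log\bigl(1-\|Q_\tau u_i\|_2^2\bigr)\le I(\tau). \tag{7}$$

**Proof of Lemma 6.3:** The vectors $\eta$ and $\xi_\tau$ are conditionally independent given $\xi$. By the data processing inequality, their mutual information is at most $I(\tau)$.

If a law $\nu$ on $\mathbb R^m$ has mean $z$, the variational formula for relative entropy gives
$$\langle v,z\rangle\le D(\nu\,\|\,\mathrm P_\eta)+\sigma^2|v|^2/2.$$
Taking $v=z/\sigma^2$ yields $|z|^2\le2\sigma^2D(\nu\,\|\,\mathrm P_\eta)$. Apply this to the conditional law of $\eta$ given $\xi_\tau$ and take expectations. By (5) we obtain (6).

If $\eta$ has law $\gamma_m$, then $\eta_i-\mathbb E(\eta_i\mid\xi_\tau)$ has variance $1-\|Q_\tau u_i\|_2^2$. Differential entropy is subadditive and is maximized by Gaussian laws at a given variance, see [8]. So the conditional entropy of $\eta$ given $\xi_\tau$ is at most $\frac12\sum_i\log\bigl(2\pi e(1-\|Q_\tau u_i\|_2^2)\bigr)$. Subtracting this from the entropy $\frac m2\log(2\pi e)$ of $\eta$ gives (7). ∎

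### 6.2 The Main Inequalities

Both inequalities of this subsection are independent of $m$ and of the dimension of $U$.

**Proposition 6.4.** *Let $g_1,\dots,g_m:U\to\mathbb R$ be Lipschitz, and let $\eta$ be a $\sigma$-subgaussian vector coupled in any way with $\xi$. Then*
$$\sum_i\mathbb E\,g_i(\xi)\eta_i\le2\sigma\sqrt J\,\Bigl(\sum_i\mathcal E(g_i)\Bigr)^{1/2}.$$

**Proof of Proposition 6.4:** Let $\nu_i$ be the spectral measure of $u_i$ for $L$, so that $\|Q_\tau u_i\|_2^2=\int e^{-2\tau\lambda}\,d\nu_i(\lambda)$. Integrating (6) over $\tau$ gives
$$\sum_i\int_{[0,\infty)}\lambda^{-1}\,d\nu_i(\lambda)\le4\sigma^2J<\infty.$$
In particular $\nu_i(\{0\})=0$, and $u_i=L^{1/2}w_i$ for functions $w_i$ with $\sum_i\|w_i\|_2^2\le4\sigma^2J$. Now
$$\mathbb E\,g_i(\xi)\eta_i=\langle g_i,u_i\rangle=\langle L^{1/2}g_i,w_i\rangle,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

For $\delta\in[0,1/2)$ define
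$$\omega_\delta(r):=\bigl((1-\delta)e^{-r/(1-\delta)^2}-\delta\bigr)_+,\qquad\kappa(\delta):=-\frac{12}{\pi^2}\int_0^\infty\log\bigl(1-\omega_\delta(r)^2\bigr)\,dr.$$
By (4) and monotone convergence, $\kappa(\delta)\to\kappa(0)=1$ as $\delta\to0$. The case $\delta=0$ of the next result, together with (3), gives (1).

**Proposition 6.5.** *Let $\xi$ be Gaussian, and let $\zeta$ have law $\gamma_m$. Suppose that Lipschitz functions $g_i$ satisfy $\mathbb E|g_i(\xi)-\zeta_i|^2\le\delta^2$ for $i=1,\dots,m$, where $\delta\in[0,1/2)$. Then all $\mathcal E(g_i)$ are positive, and*
$$\kappa(\delta)\sum_i\frac1{\mathcal E(g_i)}\le\operatorname{Var}\xi.$$

**Proof of Proposition 6.5:** Define $u_i$ as above with $\eta=\zeta$. Then $\|u_i-g_i\|_2\le\delta$ and $\|g_i\|_2\ge1-\delta$. Jensen's inequality for the normalized spectral measure of $g_i$ gives
$$\|Q_\tau g_i\|_2\ge\|g_i\|_2\exp\bigl(-\tau\mathcal E(g_i)/\|g_i\|_2^2\bigr).$$
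Since $Q_\tau$ is a contraction, it follows that $\|Q_\tau u_i\|_2\ge\omega_\delta(\tau\mathcal E(g_i))$. We insert this into (7) and integrate over $\tau$. As $J<\infty$ and $\omega_\delta(0)>0$, no $\mathcal E(g_i)$ vanishes. The substitutions $r=\tau\mathcal E(g_i)$ then give
$$\frac{\pi^2}{24}\,\kappa(\delta)\sum_i\frac1{\mathcal E(g_i)}\le J=\frac{\pi^2}{24}\operatorname{Var}\xi.$$
∎

To treat laws that merely overlap, we need suitable test vectors for Proposition 6.4.

**Lemma 6.6.** *Let $Z$ be a random vector in $\mathbb R^m$, and let $A$ be an event of probability $\theta>0$ with $\mathrm P(A\cap\{Z\in B\})\le\gamma_m(B)$ for all Borel sets $B$. Then $\eta:=(Z-\mathbb E(Z\mid A))\mathbf 1_A$ is $\frac52\theta^{-1/2}$-subgaussian, and*
$$\theta^3/2\le\mathbb E\,Z_i\eta_i=\mathbb E\,\eta_i^2\le1,\qquad i=1,\dots,m.$$

**Proof of Lemma 6.6:** Put $z:=\mathbb E(Z\mid A)$. For all $v$ we have $\langle v,z\rangle^2\le\mathbb E(\langle v,Z\rangle^2\mid A)\le|v|^2/\theta$, so $|z|\le\theta^{-1/2}$. We decompose
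$$\eta=(Z\mathbf 1_A-\theta z)-z(\mathbf 1_A-\theta).$$
Let $V:=\langle v,Z\rangle\mathbf 1_A$, and let $V'$ be an independent copy. Jensen's inequality, symmetry and the convexity of $\cosh$ give
$$\mathbb Ee^{V-\mathbb EV}\le\mathbb E\cosh(V-V')\le\mathbb E\cosh(2V)\le e^{2|v|^2}.$$
The last step applies the assumption to the non-negative function $\cosh(2\langle v,\cdot\rangle)-1$. So the first term of the decomposition is 2-subgaussian. The second is $|z|/2$-subgaussian by Hoeffding's lemma. By Hölder's inequality these constants add, and $2+|z|/2\le\frac52\theta^{-1/2}$.

Since $\mathbb E\eta_i=0$, we have $\mathbb EZ_i\eta_i=\mathbb E\eta_i^2\le\mathbb EZ_i^2\mathbf 1_A\le1$. Finally, $\mathrm P(A\cap\{|Z_i-z_i|\le r\})\le r\sqrt{2/\pi}$, so
$$\mathbb E\eta_i^2\ge\int_0^\infty2r\bigl(\theta-r\sqrt{2/\pi}\bigr)_+\,dr=\frac{\pi\theta^3}6\ge\frac{\theta^3}2.$$
∎

### 6.3 Constructing an RKHS

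The next lemma is a form of Pietsch's theorem. The connection between 2-summing operators and Hilbertian supports is classical, see [7]. We include the argument to keep track of the envelope and the constant.

**Lemma 6.7.** *Let $X$ be a centered Gaussian process, $b:T\to[0,\infty)$, and $R\ge0$. Suppose that whenever $t_1,\dots,t_n\in T$ and $a_1,\dots,a_n\in\mathbb R$ satisfy*
$$\sum_ja_j^2\,b(t_j)^2\le1, \tag{8}$$
*the covariance matrix $K$ of $(a_jX_{t_j})_{j\le n}$ satisfies $\operatorname{tr}\sqrt K\le R$. Then $X$ has its paths in a separable RKHS with envelope $b$ and mean square norm at most $R^2$.*

**Proof of Lemma 6.7:** The case $n=1$ gives $\mathbb EX_t^2\le R^2b(t)^2$. Thus $X_t=0$ almost surely where $b(t)=0$. Extending functions by zero at those points, we may assume $b>0$.

Define the bounded injective operator
$$S:\mathcal G_X\to\ell_\infty(T),\qquad(Sz)(t):=\mathbb E(zX_t)/b(t).$$
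Let $z_1,\dots,z_n$ be the images of the unit vectors under a contraction $B:\mathbb R^n\to\mathcal G_X$. Given points $t_j$ and a unit vector $c\in\mathbb R^n$, put $a_j:=c_j/b(t_j)$. Let $A:\mathbb R^n\to\mathcal G_X$ send the $j$-th unit vector to $a_jX_{t_j}$. Then $A^*A=K$, and
$$\sum_jc_j(Sz_j)(t_j)=\operatorname{tr}(B^*A)\le\operatorname{tr}\sqrt K\le R.$$
Taking suprema over $c$ and the $t_j$ shows $\sum_j\|Sz_j\|_\infty^2\le R^2$. In other words, $S$ is 2-summing with constant at most $R$.

By Pietsch's factorization theorem, and since the 2-summing and Hilbert–Schmidt norms agree between Hilbert spaces [9, Corollary 2.16 and Theorem 4.10], we can write $S=S_2S_1$. Here $S_1$ maps into a Hilbert space $U_0$, $\|S_1\|_{\rm HS}\le R$, and $\|S_2\|\le1$. We may take $U_0$ separable. Since $S_1$ is compact and injective, $\mathcal G_X$ has an at most countable orthonormal basis $(z_i)$.

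The series $\Xi:=\sum_iz_i\,S_1z_i$ converges in $L_2(\mathrm P;U_0)$, and $\mathbb E\|\Xi\|^2\le R^2$. For each $t$,
$$b(t)(S_2\Xi)(t)=\sum_iz_i\,\mathbb E(z_iX_t)=X_t\qquad\text{almost surely}.$$
So $H:=\{b\cdot S_2y:y\in U_0\}$, with the quotient norm, is the required RKHS. ∎

### 6.4 Proofs of the General Results

We use the following construction repeatedly. Let $X$ be a centered Gaussian process, and let $Y=(f_t(\xi))_t$ be a Lipschitz image with envelope $b$. Fix $t_j,a_j$ satisfying (8). Let $\mu_1,\dots,\mu_m$ be the non-zero eigenvalues of the matrix $K$ in Lemma 6.7, with orthonormal eigenvectors $e_i=(e_{ij})_j$. Put
$$\zeta_i:=\mu_i^{-1/2}\sum_je_{ij}a_jX_{t_j},\qquad g_i:=\mu_i^{-1/2}\sum_je_{ij}a_jf_{t_j}. \tag{9}$$
Then $\zeta$ has law $\gamma_m$. Let $M$ be the Gram matrix of the functions $a_jf_{t_j}$ with respect to the quadratic form $\mathcal E$. Since $M$ is positive semidefinite, (3) and (8) give
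$$\sum_i\mu_i\,\mathcal E(g_i)=\sum_i\langle Me_i,e_i\rangle\le\operatorname{tr}M\le1. \tag{10}$$

**Proof of Theorem 3.4:** Apply the construction to $X_t:=\Pi Y_t$. Then $\Pi g_i(\xi)=\zeta_i$, so $\mathbb E\,g_i(\xi)\zeta_i=1$. We use Proposition 6.4 with the functions $\sqrt{\mu_i}\,g_i$ and the 1-subgaussian vector $\zeta$. By (10),
$$\operatorname{tr}\sqrt K=\sum_i\sqrt{\mu_i}\le2\sqrt J.$$
Lemmas 6.2 and 6.7 now give the first two assertions.

Under the assumptions of the third, $g_i(\xi)=\zeta_i$. So (10) and Proposition 6.5 with $\delta=0$ give
$$\Bigl(\sum_i\sqrt{\mu_i}\Bigr)^2\le\sum_i\mu_i\mathcal E(g_i)\cdot\sum_i\frac1{\mathcal E(g_i)}\le\operatorname{Var}\xi.$$
Lemma 6.7 again finishes the proof. ∎

**Proof of Theorem 3.2:** Let $p\le1$ be the density of $\mathrm P_X\wedge\mathrm P_Y$ with respect to $\mathrm P_Y$. Let $A$ be the event that an independent uniform variable on $[0,1]$ is at most $p(Y)$. Then
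$$\mathrm P(A)=\theta,\qquad\mathrm P(A\cap\{Y\in B\})\le\mathrm P_X(B)\quad\text{for all measurable }B. \tag{11}$$
In (9), the vectors $Z:=g(\xi)$ and $\zeta$ are the same linear function of $Y$ and of $X$, respectively. So $Z$ and $A$ satisfy the assumptions of Lemma 6.6. With the resulting vector $\eta$, Proposition 6.4, Lemma 6.2 and (10) yield
$$\frac{\theta^3}2\sum_i\sqrt{\mu_i}\le\sum_i\sqrt{\mu_i}\,\mathbb E\,g_i(\xi)\eta_i\le5\,\theta^{-1/2}\sqrt{\operatorname{Var}\xi}.$$
Now apply Lemma 6.7 with $R=10\,\theta^{-7/2}\sqrt{\operatorname{Var}\xi}$. ∎

**Proof of Theorem 3.1:** If $X$ has its paths in an RKHS $H$, we take $H$ separable, let $\xi$ be the path, and let $f_t$ be the evaluation at $t$. This proves the second statement, which trivially implies the third.

Conversely, let $Y=(f_t(\xi))_t$ be locally Lipschitz with $\theta:=\theta(X,Y)>0$. Choose a compact $C\subset U$ with $\mathrm P(\xi\notin C)\le\theta/2$. Each $f_t|_C$ has a Lipschitz extension $\tilde f_t$. The process $\tilde Y:=(\tilde f_t(\xi))_t$ agrees with $Y$ on $\{\xi\in C\}$, so $\theta(X,\tilde Y)\ge\theta/2$. Theorem 3.2 applies with $b(t):=\operatorname{Lip}(\tilde f_t)$. ∎

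**Proof of Corollary 3.3:** The points at which the upper limit is finite form the union of the sets
$$C_n:=\{x:\|F(y)-F(x)\|_E\le n\|y-x\|\text{ whenever }\|y-x\|<1/n\}.$$
These sets are closed. Indeed, if $x_k\in C_n$ and $x_k\to x$, then $F(x_k)\to F(x)$, and the defining inequality passes to the limit.

If the union has positive measure, then by separability some $C_n$ contains a Borel set $C$ of positive measure and diameter less than $1/n$. On $C$ the map $F$ is Lipschitz. Extending each function $x\mapsto F(x)(t)$ from $C$ to $U$ gives a Lipschitz image $\tilde Y$. Its law dominates the non-zero measure $\mathrm P(\xi\in C,\,F(\xi)\in\cdot\,)$, which is absolutely continuous with respect to $\mathrm P_X$. Hence $\theta(X,\tilde Y)>0$, contradicting Theorem 3.2. ∎

**Proof of Proposition 3.5:** Choose a Borel map $\psi:\{0,1\}^{\mathbb N}\to C(T)$ that sends the fair coin measure $\nu$ to the law of $X$. By Lusin's theorem, $\psi$ is continuous on a compact set $C$ with $\nu(C)\ge1-\varepsilon/2$. Put $\Delta:=1+\operatorname{diam}\psi(C)$.

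By uniform continuity we can group the digits into consecutive finite blocks, written $w=(w_1,w_2,\dots)$ with $w_j\in\{1,\dots,N_j\}$, such that
$$\|\psi(w)-\psi(w')\|_\infty\le2^{1-j}\Delta\quad\text{if }w,w'\in C\text{ and }w_l=w_l'\text{ for all }l<j. \tag{12}$$

Let $r_j:=1-2^{-j-1}\varepsilon$. Take independent Bernoulli variables $B_{jk}$, $k\le N_j$, with success probabilities $p_{jk}:=r_j/(N_j-(k-1)r_j)$. Since $\prod_{l\le k}(1-p_{jl})=1-kr_j/N_j$, the first success in block $j$ occurs at each position with probability $r_j/N_j$. Moreover, $\sum_kp_{jk}\le-\log(1-r_j)=\log(2^{j+1}/\varepsilon)$. So $\xi:=(2^{-j}B_{jk})_{j,k}$ satisfies $\mathbb E\|\xi\|^2<\infty$.

Let $S$ consist of those $x\in\ell_2$ with $x_{jk}\in\{0,2^{-j}\}$ for which every block has a non-zero entry and the sequence $w(x)$ of first non-zero positions lies in $C$. If $x,y\in S$ and $w(x),w(y)$ first differ at $j$, then $\|x-y\|\ge2^{-j}$. By (12), $F:=\psi\circ w$ is therefore $2\Delta$-Lipschitz on $S$. Let $f_t$ be a $2\Delta$-Lipschitz extension of $F(\cdot)(t)$, and put $Y:=(f_t(\xi))_t$. The measure
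$$B\mapsto\mathrm P(\xi\in S,\ Y\in B)=\nu\bigl(C\cap\psi^{-1}(B)\bigr)\prod_jr_j$$
lies below both $\mathrm P_X$ and $\mathrm P_Y$. Its mass is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

### 6.5 Proof of Theorem 4.1

We first bound the change of a Hölder function along the diffusion.

**Lemma 6.8.** *Let $\xi$ be log-concave, and suppose that $|f(x)-f(y)|\le M\|x-y\|^\beta$ on $U$, where $0<\beta\le1$. Then $\mathbb E|f(\xi)-f(\xi_\tau)|^2\le9M^2\tau^\beta$.*

**Proof of Lemma 6.8:** Let $r:=\sqrt\tau$ and $h(x):=\inf_y\{f(y)+Mr^{\beta-1}\|x-y\|\}$. Since $u^\beta\le r^\beta+r^{\beta-1}u$ for $u\ge0$, we have $0\le f-h\le Mr^\beta$. Also $\operatorname{Lip}(h)\le Mr^{\beta-1}$, so
$$\mathbb E|h(\xi)-h(\xi_\tau)|^2=2\langle h,h-Q_\tau h\rangle\le2\tau\mathcal E(h)\le2M^2\tau^\beta.$$
The triangle inequality in $L_2(\mathrm P)$ gives the claim, since $1+\sqrt2\le3$. ∎

**Proof of Theorem 4.1:** Put $\alpha:=s-d/2$, so that the first statement reads $\alpha>\beta d/2$. Write $H_X+V_1=H^s(T)+V_2$ with finite dimensional $V_1,V_2$. The implication 2 ⇒ 3 is trivial.

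*1 ⇒ 2.* Sufficiently smooth, compactly supported wavelets form a Riesz basis of $H^s(\mathbb R^d)$ after normalization, see [15]. Restrict them to $T$, discard those that vanish there, and add a basis of $V_2$ to level zero. This gives functions $\psi_{jk}$, $j\ge0$, with at most $C2^{jd}$ of them on level $j$, such that
$$\sum_k|\psi_{jk}(t)|\le C_t2^{-j\alpha},\qquad t\in T.$$
The kernel $\tilde k:=\sum_{j,k}\psi_{jk}\otimes\psi_{jk}$ has the RKHS $H^s(T)+V_2\supset H_X$, so $k_X\preceq C\tilde k$. Hence the assignment $(\psi_{jk}(t))_{j,k}\mapsto X_t$ extends to a bounded linear operator $\ell_2\to\mathcal G_X$. The images $z_{jk}$ of the unit vectors are jointly Gaussian with bounded variances, and
$$X_t=\sum_{j,k}z_{jk}\psi_{jk}(t)\quad\text{in }L_2(\mathrm P). \tag{13}$$

Let $w_j:=(j+1)2^{jd/2}$. Then $\xi:=(z_{jk}/w_j)_{j,k}$ is a Gaussian vector in $\ell_2$. For $R>0$, let $\chi_j$ be the truncation of a real number to $[-R(j+1),R(j+1)]$, and put
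$$f_t(x):=\sum_{j,k}\chi_j(w_jx_{jk})\,\psi_{jk}(t).$$
Since $|\chi_j(u)-\chi_j(v)|\le(2R(j+1))^{1-\beta}|u-v|^\beta$, we get
$$|f_t(x)-f_t(y)|\le C_t(2R)^{1-\beta}\|x-y\|^\beta\sum_j(j+1)2^{j(\beta d/2-\alpha)},$$
and the series converges by assumption.

By the Gaussian tail bound and a union bound, the event that $|z_{jk}|\le R(j+1)$ for all $j,k$ has probability tending to one as $R\to\infty$. On this event, the series in (13) converges absolutely to $f_t(\xi)$ for all $t$. The pointwise sums of these series define a version of $X$, so the overlap tends to one.

*3 ⇒ 1.* As in the proof of Theorem 3.1, we may assume that each $f_t$ is $\beta$-Hölder on all of $U$, with some constant $b(t)$. Put $\theta:=\theta(X,Y)>0$ and choose $A$ as in (11). By Baire's theorem, some set $\{t:b(t)\le M\}$ is dense in a cube contained in $T$.

Below, positive constants $c,C$ do not depend on $N$ or $\tau$. For each $N$ we can choose $n:=N^d$ points $t_j$ with $b(t_j)\le M$ and mutual distances at least $c/N$.

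We first bound the covariance at these points from below. Let $k_s$ be the kernel of $H^s(T)$, and fix a smooth bump $\varphi$ with $\varphi(0)=1$ and sufficiently small support. For $v\in\mathbb R^n$, the summands of $h:=\sum_jv_j\varphi(N(\cdot-t_j))$ have disjoint supports. So $\|h\|_{H^p}\le C_pN^{p-d/2}|v|$ for integers $p\ge0$, and by interpolation also for $p=s$. The reproducing property gives
$$|v|^2=\sum_jv_jh(t_j)\le CN^\alpha|v|\Bigl(\sum_{j,l}v_jv_lk_s(t_j,t_l)\Bigr)^{1/2}.$$
Moreover, $k_s\preceq C(k_X+k_1)$ for a kernel $k_1$ of rank $\dim V_1$. By the min-max principle, the matrix $(k_X(t_j,t_l))_{j,l}$ therefore has at least $m:=n-\dim V_1$ eigenvalues that are at least $cN^{-2\alpha}$. We take $N$ so large that $m\ge n/2$.

Define $g=(g_1,\dots,g_m)$ by (9), using these $m$ eigenvalues and $a_j=1$. Lemma 6.8 yields
$$\mathbb E|g(\xi)-g(\xi_\tau)|^2\le CN^{2\alpha}\sum_j\mathbb E|f_{t_j}(\xi)-f_{t_j}(\xi_\tau)|^2\le CN^{2\alpha}m\,\tau^\beta. \tag{14}$$

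By (11) and Markov's inequality, the event $A':=A\cap\{|g(\xi)|^2\le2m/\theta\}$ has probability at least $\theta/2$. Let $\eta$ be the vector of Lemma 6.6 for $Z=g(\xi)$ and $A'$, and construct $\xi_\tau$ after it. Let $\tilde g$ be $g$ followed by the metric projection onto the centered ball of radius $\sqrt{2m/\theta}$. This projection is 1-Lipschitz, and $\tilde g(\xi)=g(\xi)$ on $A'$. Using Lemma 6.6, (14), (5) and (6), we obtain
$$\begin{aligned}
cm\le\mathbb E\langle\tilde g(\xi),\eta\rangle
&=\mathbb E\langle\tilde g(\xi)-\tilde g(\xi_\tau),\eta\rangle+\mathbb E\bigl\langle\tilde g(\xi_\tau),\mathbb E(\eta\mid\xi_\tau)\bigr\rangle\\
&\le CmN^\alpha\tau^{\beta/2}+C\sqrt{mI(\tau)}.
\end{aligned}$$

Suppose that $\alpha\le\beta d/2$. Then $N^\alpha\tau^{\beta/2}\le(N^d\tau)^{\beta/2}$. So there is a $c_0>0$ such that $I(\tau)\ge c_0N^d$ whenever $N$ is large and $N^d\tau\le c_0$. Taking the largest admissible $N$ gives $I(\tau)\ge c/\tau$ for all small $\tau$. This contradicts $J<\infty$. ∎

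### 6.6 Verification of the Examples

**Proof of Example 5.1:** The space $H_W$ has codimension one in $H^1([0,1])$. So the first two assertions follow from Theorems 1.1 and 3.1 and Corollary 3.3.

For the last one, use the Lévy–Ciesielski expansion $W=\sum z_{jk}\psi_{jk}$ with independent standard normal $z_{jk}$. Level $j\ge0$ contains at most $2^j$ functions, and $\sum_k|\psi_{jk}|\le2^{-j/2}$.

Let $\phi$ be the increasing, odd map that sends the Laplace law $\frac12e^{-|x|}dx$ to $\gamma_1$. For $x>0$, the derivative $\phi'(x)$ is the Gaussian Mills ratio at $\phi(x)$. Hence $\phi'\le\sqrt{\pi/2}$ and $(\phi^2)'\le2$ on $(0,\infty)$. It follows that
$$|\phi(x)-\phi(y)|\le2\min\{|x-y|,|x-y|^{1/2}\}\le2|x-y|^\beta$$
for all $x,y\in\mathbb R$ and $\beta\in[1/2,1]$.

Take independent Laplace variables $\lambda_{jk}$, put $w_j:=(j+1)2^{j/2}$, and define
$$\xi:=(\lambda_{jk}/w_j)_{j,k},\qquad F(x):=\sum_{j,k}\phi(w_jx_{jk})\,\psi_{jk}.$$
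Then $\xi$ is log-concave in $\ell_2$, and $F(\xi)$ is a Wiener process. The series defining $F$ converges uniformly on $[0,1]$, and its $\beta$-Hölder constant is at most $2\sum_j2^{-j/2}w_j^\beta$. This is finite for $\beta<1$. ∎

**Proof of Example 5.2:** Let $\varepsilon<1$ and $n:=\lceil\varepsilon^{-2}\rceil$. For the lower bound, use (9) with $X=W$, $t_j=j/n$ and $a_j=n^{-1/2}$. The eigenvalues of $K=n^{-2}(\min\{j,l\})_{j,l}$ satisfy
$$\sqrt{\mu_i}=\Bigl(2n\sin\frac{(2i-1)\pi}{4n+2}\Bigr)^{-1}\ge\frac1{\pi i},\qquad i=1,\dots,n.$$
Put $\delta_i^2:=\mathbb E|g_i(\xi)-\zeta_i|^2$. The approximation property gives $\sum_i\mu_i\delta_i^2\le\varepsilon^2$.

Fix $\delta\in(0,1/2)$. By the Cauchy–Schwarz inequality, the indices with $\delta_i>\delta$ contribute at most $\sqrt n\,\varepsilon/\delta\le2/\delta$ to $\sum_i\sqrt{\mu_i}$. By (10) and Proposition 6.5, the other indices contribute at most $(\operatorname{Var}\xi/\kappa(\delta))^{1/2}$. Thus
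$$\sqrt{v(\varepsilon)}\ge\sqrt{\kappa(\delta)}\,\Bigl(\frac2\pi\log\frac1\varepsilon-\frac2\delta\Bigr).$$
Letting first $\varepsilon\to0$ and then $\delta\to0$ gives the lower bound.

For the upper bound, put $c_k:=(\sqrt2\pi k)^{-1}$ and truncate the expansion
$$W_t=z_0t+\sum_{k\ge1}c_k\bigl(z_k\sin2\pi kt+z_k'(1-\cos2\pi kt)\bigr),$$
whose coefficients $z_k,z_k'$ are independent and standard normal, after $k=n$. The mean square error is at most $2/(\pi^2n)\le\varepsilon^2$. The truncated sum is the inner product of the vectors
$$\Bigl(z_0,\ \sum_{k\le n}c_kz_k',\ (\sqrt{c_k}z_k,\sqrt{c_k}z_k')_{k\le n}\Bigr),\qquad\Bigl(t,\ 1,\ (\sqrt{c_k}\sin2\pi kt,-\sqrt{c_k}\cos2\pi kt)_{k\le n}\Bigr).$$
With $s_n:=\sum_{k\le n}c_k$, the first has variance at most $2+2s_n$, and the second has squared norm at most $2+s_n$. After rescaling we obtain
$$v(\varepsilon)\le(2+2s_n)(2+s_n)=\bigl(4\pi^{-2}+o(1)\bigr)\log^2(1/\varepsilon).$$
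∎

**Proof of Examples 5.3 and 5.4:** For Hurst index above $1/2$, an RKHS containing the paths exists by [20, Example 5.4]. For Hurst index at most $1/2$, the proof of that example shows $H_W\subset H_X$. By the Hilbert–Schmidt criterion of [13], an RKHS containing the paths of $X$ would then contain those of a version of $W$, which is impossible. Example 5.3 now follows from Theorem 3.1.

For the Matérn field we have $H_X=H^{\alpha+d/2}([0,1]^d)$ with equivalent norms, see [20, proof of Example 5.6]. So Example 5.4 follows from Theorem 4.1. ∎

## References

[1] L. Ambrosio, G. Savaré, and L. Zambotti. Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probab. Theory Related Fields* 145 (2009), 517–564.

[2] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68 (1950), 337–404.

[3] A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

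[4] R. Baptista, B. Hosseini, and A. W. Hsu. Approximating measures on function spaces: transport and truncation. arXiv:2609.17802.

[5] S. M. Bates. On smooth, nonlinear surjections of Banach spaces. *Israel J. Math.* 100 (1997), 209–220.

[6] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12 (1974), 239–252.

[7] S. A. Chobanjan and V. I. Tarieladze. Gaussian characterizations of certain Banach spaces. *J. Multivariate Anal.* 7 (1977), 183–203.

[8] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[10] M. F. Driscoll. The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. *Z. Wahrsch. Verw. Gebiete* 26 (1973), 309–316.

[11] T. Karvonen and R. K. H. Sørensen. Gaussian processes with sample paths in reproducing kernel Banach spaces. arXiv:2605.28106.

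[12] J. Liang, S. Mitra, and A. Wibisono. Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of Φ-mutual information. arXiv:2402.17067.

[13] M. N. Lukić and J. H. Beder. Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Trans. Amer. Math. Soc.* 353 (2001), 3945–3969.

[14] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14 (1993), 1152–1167.

[15] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[16] E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory* 8 (2018), 669–714.

[17] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[18] A. Salmona, V. de Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476.

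[19] O. G. Smolyanov and A. V. Uglanov. Every Hilbert subspace of a Wiener space has measure zero. *Math. Notes* 14 (1973), 772–774.

[20] I. Steinwart. When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898.

[21] E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.
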